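\documentclass[11pt, reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Lo}{\underline{\Lambda}}
\newcommand{\Up}{\overline{\Lambda}}

\begin{document}
\title{UNIFORM VALUE AND APPROXIMATE EQUILIBRIA\\ FOR MARKOV GAMES WITH TAME OR NONDEGENERATE AGE-DEPENDENT TRANSITION RATES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider continuous time games on a finite state space in which the transition rates depend on the time since the last jump. Past relaxed controls are observed, costs are bounded, and the holding times are dominated by a law with finite mean. The rates are polynomial in the actions, which is no restriction for finite action sets. As functions of the age they are, piecewise, either definable in an o-minimal structure, or merely measurable but nondegenerate. No ergodicity is assumed. We prove that every such zero-sum game has a uniform value, so that the vanishing discount limit exists. We also prove that every such game with finitely many players has, for each $\eta>0$, a strategy profile which is an $\eta$-equilibrium for all long horizons and all small discount rates. An example shows that the vanishing discount limit can fail to exist for bounded real analytic rates.
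\end{abstract}

\section{Introduction}
This paper is about the long-run behaviour of a jump process which is controlled by several players and whose rates depend on its age, that is, on the time elapsed since its last jump. If the rates do not depend on the age, the process is a controlled Markov chain \cite{GH}. If the actions are frozen between jumps, it is a controlled semi-Markov process. Ghosh and Saha \cite{GS} studied the model in which both the rates and the actions vary with the age. They solved the average cost problem for one controller, assuming that a fixed state is entered from every other state at a rate bounded away from zero. They left the vanishing discount analysis of the age-dependent HJB equation for further work. We ask whether the vanishing discount limit exists, and whether it can be secured by a single strategy, when there is an adversary and no recurrence at all.

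Here is a situation of this kind. A plant is sound ($0$), compromised ($1$), lost ($2$), or safe because its saboteur has been caught ($3$). The operator chooses an inspection effort $u_1$ and the saboteur an attack effort $u_2$. Routine service resets the age $y$. Attacks become easier, and repairs harder, as $y$ grows. One may take
\begin{gather*}
S=\{0,1,2,3\},\qquad U_1=U_2=[0,1],\qquad \lambda_{ii}=1,\\
\lambda_{01}=\lambda_{12}=(1-u_1)u_2\sqrt y,\qquad \lambda_{03}=\lambda_{13}=u_1u_2,\qquad \lambda_{10}=\frac{u_1}{1+y}.
\end{gather*}
Some transitions are irreversible, and the recurrent classes depend on the strategies. The long-run cost therefore depends on the initial state and is not described by an ergodic HJB equation.

We work with a finite state space, bounded costs, observed relaxed controls, holding times dominated by a law with finite mean, and rates which are polynomial in the actions. On each of finitely many intervals of ages, the rates may be of either of two kinds. They may be \emph{tame}, that is, definable in an o-minimal structure. This covers rational, Weibull, gamma, log-normal and Gompertz hazards, and allows the rates to vanish or to be unbounded. Or they may be \emph{nondegenerate}. For finite action sets this means that the rates are bounded, that the nonzero ones are bounded away from zero, and that they never all vanish. In that case they need only be measurable. Under these assumptions we prove the following.
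\begin{itemize}
\item Every zero-sum game has a uniform value (Theorem \ref{value}). The normalised discounted and finite horizon values have a common limit, and each player can nearly guarantee it without knowing the horizon.
\item Every game with finitely many players has a uniform $\eta$-equilibrium for each $\eta>0$ (Theorem \ref{nash}).
\end{itemize}
Example \ref{counter} shows that if a rate both oscillates and tends to zero, the vanishing discount limit need not exist.

The classical proofs for finite games rest on the fact that the optimality equation is semi-algebraic. Here the optimality equation involves the solution of a nonlinear differential equation in the age, as a function of its parameters. We do not try to describe this function. We show instead that its \emph{sign} is decided by a definable set, once every parameter is allowed a small \emph{relative} error (Theorem \ref{key}). For tame rates this is done by trapping, between two perturbations of the differential equation, one that is piecewise of Bernoulli type and so solvable by quadratures. Relative errors, unlike absolute ones, do not accumulate as the discount rate vanishes.

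We turn to earlier work. For finite games in discrete time the limit value is due to Bewley and Kohlberg \cite{BK}, and the uniform value to Mertens and Neyman \cite{MN}. Neyman \cite{N17} proved that finite continuous time games with constant rates have uniform equilibrium payoffs. Bolte, Gaubert and Vigeral \cite{BGV} introduced o-minimality into the subject. They obtained the uniform value when the Shapley operator is definable, in particular for separable definable transitions. The jump-to-jump game of our model has infinite-dimensional action sets and transitions which are not separable. Average cost semi-Markov games have mostly been studied under ergodicity conditions \cite{LS,J}, and the theory of \cite{CD,D} for piecewise deterministic processes concerns one controller. Finiteness of the state space alone does not give a limit value \cite{V,Z}, and our example is modelled on that of Ziliotto \cite{Z}.

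We use several known ideas. That the value of a finite game is insensitive to relative errors in the transitions was found by Solan \cite{So}. Lemma \ref{mono} follows the valuation-theoretic approach to preparation theorems \cite{DS}. Lemma \ref{counterlem} adapts the strategy of \cite{MN}. The passage from punishment levels to equilibria follows Solan and Vieille \cite{SV} and Neyman \cite{N17,N26}. The main new ingredient is Theorem \ref{key}.

Section 2 sets up the game. Section 3 treats the differential equation between jumps. In Section 4 we approximate the solution of a discounted optimality equation by definable sub- and supersolutions. Section 5 contains the main theorems and the example.

\section{Mathematical Model and Preliminaries}
The state space $S$ is finite. Player $k\in\{1,\dots,N\}$ has a nonempty compact semi-algebraic action set $U_k$, and $U=\prod_kU_k$. For $\varphi\in C(U)$ and $\nu\in\prod_k\mathcal P(U_k)$ we write $\varphi(\nu)$ for the integral of $\varphi$ with respect to $\nu_1\otimes\dots\otimes\nu_N$. The norm $\|\cdot\|$ is the maximum norm.

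In state $i$, at age $y$ and under the actions $u$, the process jumps to $j$ at rate $\lambda_{ij}(y,u)\ge0$, and player $k$ pays at rate $c^k(i,y,u)\in[0,1]$. Every jump resets the age to $0$. We allow $j=i$, so $\lambda_{ii}$ is a rate of renewal. Put $\Lambda_i=\sum_j\lambda_{ij}$, and let $\Lo_i(y)$ and $\Up_i(y)$ be the minimum and maximum of $\Lambda_i(y,\cdot)$. Our first two assumptions are the following.

\medskip
\noindent\textbf{(A1)} Each $\lambda_{ij}(y,\cdot)$ is a polynomial of degree bounded independently of $y$. Its coefficients are Borel functions of $y$, integrable on bounded intervals. Each $c^k$ is Borel in $y$ and continuous in $u$.

\medskip
\noindent\textbf{(A2)} $\displaystyle\int_0^\infty\exp\Bigl(-\int_0^y\Lo_i(s)\,ds\Bigr)dy<\infty$ for every $i$.

\medskip
An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^n$, called definable sets. It contains the semi-algebraic sets and is closed under Boolean operations, products and projections, and its subsets of $\R$ are finite unions of points and intervals. A function is definable if its graph is. A set described by a first order formula in definable objects is definable. We use the monotonicity theorem, $C^1$ cell decomposition and definable choice \cite{vdD}. We also use Speissegger's theorem \cite{Sp}: every o-minimal structure is contained in another one, its Pfaffian closure, which defines $\exp$ and the antiderivatives of all of its continuous functions on open intervals.

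\medskip
\noindent\textbf{(A3)} There is an o-minimal structure such that, for each $i$, the half-line $[0,\infty)$ splits into finitely many intervals, on each of which (a) or (b) holds.
\begin{itemize}
\item[(a)] (Tame.) The coefficients of the polynomials $\lambda_{ij}(y,\cdot)$, $j\in S$, are definable functions of $y$.
\item[(b)] (Nondegenerate.) There are constants $0<m\le M$ such that $\Lambda_i\ge m$ and $\lambda_{ij}(y,u)=\sum_l\beta_{jl}(y)P_l(u)$. Here the $P_l$ are finitely many polynomials, nonnegative on $U$, and the $\beta_{jl}$ are Borel functions with values in $\{0\}\cup[m,M]$.
\end{itemize}
We assume (A1)--(A3) everywhere except in Example \ref{counter}. From now on ``definable'' refers to the Pfaffian closure of the structure in (A3).

\begin{rem}
If $U$ is finite, every function on $U$ is a polynomial. Then (b) holds as soon as $\Lambda_i\ge m$ and every rate lies in $\{0\}\cup[m,M]$. Which rates vanish may depend on both the age and the actions. If $U$ is finite and the rates are tame, then $\Lo_i(y)$ is attained at one and the same $u$ for all large $y$. So (A2) just says that every constant action profile gives a holding time with finite mean. By Speissegger's theorem, every definable density has a definable hazard rate.
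\end{rem}

A \emph{plan} of player $k$ is a measurable map $r^k:[0,\infty)\to\mathcal P(U_k)$, and plans which agree almost everywhere are identified. Under a profile of plans $r=(r^1,\dots,r^N)$, a sojourn in $i$ ends at an age in $dy$, with a jump to $j$, with probability
\[
Q_r(y)\lambda_{ij}(y,r_y)\,dy,\qquad Q_r(y)=\exp\Bigl(-\int_0^y\Lambda_i(s,r_s)\,ds\Bigr).
\]

The players may also react to one another between jumps. A \emph{strategy} of player $k$ consists of a grid of ages $0=y_0<y_1<\dots\to\infty$ and a Borel rule. Whenever the age equals $y_q$, the rule selects a measurable map $[y_q,y_{q+1})\to\mathcal P(U_k)$, which is used until the age $y_{q+1}$ or the next jump. The selection may depend on the past states and jump times and on the relaxed controls used so far by all players. Each player chooses his own grid, as fine as he likes. Bounds which hold against all such strategies also hold against their mixtures.

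Let $X_t$ be the state and $Y_t$ the age, with $Y_0=0$. Let $0=T_0<T_1<\cdots$ be the jump times, $\xi_n=X_{T_n}$, and $\F_n=\sigma(T_l,\xi_l:l\le n)$. Nothing random happens between jumps. Hence a strategy profile $\pi$ determines an $\F_n$-measurable profile of plans for the sojourn starting at $T_n$, and this defines the law of the process. Set
\[
J^k_T(i,\pi)=\frac1T\,\E_i^\pi\int_0^Tc^k\,dt,\qquad I^k_\alpha(i,\pi)=\E_i^\pi\int_0^\infty\alpha e^{-\alpha t}c^k\,dt,
\]
where integrands are evaluated along the play. Integration by parts gives
\begin{equation}\label{abel}
I^k_\alpha(i,\pi)=\int_0^\infty\alpha^2Te^{-\alpha T}J^k_T(i,\pi)\,dT .
\end{equation}
Let $n(T)=\min\{n:T_n\ge T\}$.

\begin{lem}\label{reduce}
There is a constant $K$, depending only on the rates, such that $\E\,n(T)\le K(T+1)$ under every profile. For each $\eta>0$ there are $L\ge1$ and costs $\hat c^k$, polynomial in $u$ and step functions of $y$, such that, with $\chi(y)=\mathbf 1_{[0,L]}(y)$, we have $0\le\hat c^k\le\chi$ and, under every profile,
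\begin{equation}\label{approxcost}
\E\int_0^T\bigl(|c^k-\hat c^k|+1-\chi\bigr)dt\le\eta(T+1).
\end{equation}
\end{lem}
\begin{proof}
Let $K=\max_i\exp\int_0^1\Up_i$. Given the past, a sojourn lasts at least one unit of time with probability at least $1/K$. At most $T+1$ such sojourns start before $T$. This gives the first claim.

The function $\bar Q(y)=\max_i\exp(-\int_0^y\Lo_i)$ is integrable. Step functions are dense in $L^1([0,L];C(U))$, and polynomials are dense in $C(U)$. So we can choose $L$ and $\hat c^k$ such that $\rho(y)=\max_{i,k,u}|c^k-\hat c^k|+1-\chi$ satisfies $\int\bar Q\rho\le\eta/K$. Each sojourn then contributes at most $\eta/K$ to \eqref{approxcost} in conditional expectation.
\end{proof}

Fix such $L$ and $\hat c^k$. Let $\mathcal V$ be the space of polynomials of degree at most some number, large enough for $\mathcal V$ to contain all the $\lambda_{ij}(y,\cdot)$ and $\hat c^k(i,y,\cdot)$. The Hamiltonian of player $k$ and its dual are
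\[
H_k(\varphi)=\max_{\nu_{-k}}\ \min_{u_k}\ \varphi(u_k,\nu_{-k}),\qquad H_k^*(\varphi)=-H_k(-\varphi),\qquad\varphi\in\mathcal V,
\]
where $\nu_{-k}\in\prod_{l\ne k}\mathcal P(U_l)$. Both are monotone and positively homogeneous, and commute with the addition of constants. Both are semi-algebraic, as in \cite{BGV}. Indeed each $\nu_l$ enters through finitely many moments, and by Carath\'eodory's theorem these range over a semi-algebraic set. The optimisers and the mixed Nash equilibria of static games with costs in $\mathcal V$ form nonempty compact-valued correspondences with closed graphs. We always choose them by Borel selections.

\section{The Equation Between Jumps}
In this section $H$ is $H_k$ or $H_k^*$. A \emph{system} consists of locally integrable Borel maps $\ell_1,\dots,\ell_d,\Lambda:[0,\infty)\to\mathcal V$ such that, for some constant $C$,
\[
\Lambda\ge0,\qquad\int_0^\infty\Lo=\infty,\qquad0\le\ell_l\le C(\Lambda+\mathbf 1_{[0,C]}).
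\]
The \emph{system of state $i$} is
\begin{equation}\label{statesys}
\ell=\bigl((\lambda_{ij})_{j\in S},\ \hat c(i,\cdot,\cdot),\ \chi\bigr),\qquad\Lambda=\Lambda_i,
\end{equation}
where $\hat c$ is $\hat c^k$ or $\chi-\hat c^k$. For $p\in\R^d$ we study the equation
\begin{equation}\label{ode}
z'(y)+f(y,z(y),p)=0,\qquad f(y,z,p)=H\bigl(p\cdot\ell(y)-z\Lambda(y)\bigr).
\end{equation}
Solutions are locally absolutely continuous, and differential relations hold almost everywhere. For $h\ge0$ we have
\begin{equation}\label{slope}
h\,\Lo(y)\le f(y,z,p)-f(y,z+h,p)\le h\,\Up(y).
\end{equation}
For a profile of plans $r$, define $Q_r$ from $\Lambda$ as before, and let
\[
\mu(y,r)=\int_y^\infty\frac{Q_r(s)}{Q_r(y)}\,\ell(s,r_s)\,ds\ \in[0,C+C^2]^d.
\]

\begin{lem}\label{basic}
\textup{(i)} If $z_1'+f(y,z_1,p)\ge0\ge z_2'+f(y,z_2,p)$ on a half-line and $z_1-z_2$ is bounded above, then $z_1\le z_2$ there.

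\textup{(ii)} Equation \eqref{ode} has a unique bounded solution $Z(\cdot,p)$. With $\varphi_s=p\cdot\ell(s)-Z(s,p)\Lambda(s)$, every $r$ satisfies
\begin{equation}\label{verify}
p\cdot\mu(y,r)-Z(y,p)=\int_y^\infty\frac{Q_r(s)}{Q_r(y)}\bigl[\varphi_s(r_s)-H(\varphi_s)\bigr]ds .
\end{equation}

\textup{(iii)} For $H=H_k$ we have $Z(y,p)=\sup_{r^{-k}}\inf_{r^k}p\cdot\mu(y,r)$. For $H=H_k^*$ we have $Z(y,p)=\inf_{r^{-k}}\sup_{r^k}p\cdot\mu(y,r)$. In particular $Z$ is nondecreasing, positively homogeneous and Lipschitz in $p$.
\end{lem}
\begin{proof}
By \eqref{slope}, once $z_1-z_2$ is positive it grows at least like $\exp\int\Lo$. This proves (i) and uniqueness.

Let $z_n$ solve \eqref{ode} on $[0,n]$ with $z_n(n)=0$. Put $b(y)=C(1+(C-y)^+)\sum_l|p_l|$. Then $z_1=-b$ and $z_2=b$ satisfy the inequalities in (i), so the same growth argument gives $|z_n|\le b$. It also gives $|z_{n'}(y)-z_n(y)|\le b(0)\exp(-\int_y^n\Lo)$ for $y\le n\le n'$. Thus $z_n$ converges locally uniformly to a bounded solution.

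Integrating $(Q_rZ)'$ over $[y,\infty)$ gives \eqref{verify}. Choosing optimisers in $H(\varphi_s)$ at each age gives (iii).
\end{proof}

Relative errors are expressed by the maps
\[
\sigma_\delta(p)_l=e^{\delta\operatorname{sgn}p_l}\,p_l,\qquad\delta\in\R .
\]
They satisfy $\sigma_\delta\sigma_{\delta'}=\sigma_{\delta+\delta'}$, and $\sigma_\delta p\ge e^{\pm\delta}p$ for $\delta\ge0$. For $\gamma\in\Q^d$ we write $|x|^\gamma=\prod_l|x_l|^{\gamma_l}$, with $0^0=1$. The point of the next lemma is that $a$ and $b$ do not depend on $x$.

\begin{lem}\label{mono}
Let $E$ be a semi-algebraic set, let $\Phi:E\times\R^d\to\R$ be semi-algebraic and nondecreasing in its last $d$ variables, and let $\delta>0$. There are finitely many triples $(a,b,\gamma)$, with $a,b:E\to\R$ semi-algebraic and $\gamma\in\Q^d$, with the following property. For every $(\theta,x)\in E\times\R^d$ one of the triples has $\gamma_l=0$ whenever $x_l=0$, and satisfies
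\[
\Phi(\theta,\sigma_{-\delta}x)\le a(\theta)+b(\theta)|x|^\gamma\le\Phi(\theta,\sigma_\delta x).
\]
\end{lem}
\begin{proof}
Treat each sign pattern of $x$ separately, delete the zero coordinates and change signs. It then suffices to prove the following for an arbitrary semi-algebraic $\Phi$ on $E\times(0,\infty)^d$. Call a triple \emph{good} at $(\theta,x)$ if $a(\theta)+b(\theta)x^\gamma$ lies between two values of $\Phi(\theta,\cdot)$ on the box $\prod_l[e^{-\delta}x_l,e^\delta x_l]$. We claim that some finite set of triples contains a good one for every point.

Suppose not. Each triple is good on a semi-algebraic set. By the compactness theorem there are a real closed field $R\supset\R$ and a point $(\theta,x)$ over $R$ at which no triple is good. Let $\val$ be the valuation of $R$ whose ring consists of the elements bounded by real numbers. Write $s\sim t$ if $s/t-1$ is infinitesimal. Elements of equal valuation are related by $\sim$ after multiplying one of them by a real number. Let $K_0$ be the real closure of $\R(\theta)$ in $R$. Its elements are the values at $\theta$ of semi-algebraic functions defined over $\R$. Its value group $\Gamma$ is a $\Q$-vector space.

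Reorder the coordinates so that $\val x_1,\dots,\val x_q$ is a maximal subfamily of the $\val x_l$ which is linearly independent modulo $\Gamma$. Put $t=(x_1,\dots,x_q)$. Every coordinate satisfies $x_l\sim b_lt^{\gamma^{(l)}}$ for some positive $b_l\in K_0$ and some $\gamma^{(l)}\in\Q^q$. Consider the function
\[
F(\tau)=\Phi\bigl(\theta,(b_l\tau^{\gamma^{(l)}})_{l\le d}\bigr),
\]
which is semi-algebraic over $K_0$. If $F(t)\in K_0$, a triple with $a(\theta)=F(t)$ and $b=0$ is good. So $F(t)\notin K_0$, and $F(t)$ is transcendental over $K_0$.

The element $F(t)$ lies in the real closure $K_1$ of $K_0(t)$, whose value group is $\Gamma\oplus\bigoplus_{l\le q}\Q\val t_l$. The extension $K_1/K_0(F(t))$ has transcendence degree $q-1$. In an extension of valued fields, the rational rank of the quotient of the value groups is at most the transcendence degree \cite[Section 3.4]{EP}. Hence some element of $K_0(F(t))$ has valuation outside $\Gamma$. Polynomials over $K_0$ factor into constants and terms $X-a$ and $(X-a)^2+a'^2$, and
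\[
\val\bigl((F(t)-a)^2+a'^2\bigr)=2\min\{\val(F(t)-a),\val a'\}.
\]
So $\val(F(t)-a)\notin\Gamma$ for some $a\in K_0$. Therefore
\[
F(t)-a\sim bt^\gamma\qquad\text{for some } b\in K_0\setminus\{0\},\ \gamma\in\Q^q\setminus\{0\}.
\]

Let $s\in(0,\infty)^q$ be real and let $st=(s_lt_l)_l$. A nonzero polynomial over $K_0$ has the same sign at $t$ and at $st$, namely that of its unique term of least valuation. By quantifier elimination, $t$ and $st$ lie in the same semi-algebraic sets over $K_0$. Applying this to the sets $\{\tau:|(F(\tau)-a)/(b\tau^\gamma)-1|<1/n\}$ gives $F(st)-a\sim s^\gamma bt^\gamma$. Choose $s$ close to $(1,\dots,1)$, once with $s^\gamma>1$ and once with $s^\gamma<1$. We obtain two values of $\Phi(\theta,\cdot)$ on the box, one on each side of $a+bt^\gamma$. This yields a good triple, a contradiction.
\end{proof}

\begin{lem}\label{tame}
Suppose that the system is definable, and let $\delta>0$. There is a definable set $D$ such that
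\[
\{p:Z(0,\sigma_{-\delta}p)\ge0\}\subset D\subset\{p:Z(0,\sigma_\delta p)\ge0\}.
\]
\end{lem}
\begin{proof}
Write $f_\pm(y,z)=f(y,z,\sigma_{\pm\delta}p)$. Call a function $z$ \emph{admissible} for $p$ if
\[
f_-(y,z(y))\le-z'(y)\le f_+(y,z(y)).
\]
In Steps 1--3 we construct one definable family of functions which contains, for every $p$, an admissible function on $[0,\infty)$ with $z(0)=0$.

\emph{Step 1: an integrable equation between $f_-$ and $f_+$.} Let $\theta(y)$ be the vector of coefficients of $(\ell(y),\Lambda(y))$. It lies in the semi-algebraic set $E$ on which all the $\ell_l$ are nonnegative on $U$. For $z\ne0$ of sign $\varsigma$,
\[
f(y,z,p)=|z|\,\Phi_\varsigma\bigl(\theta(y),p/|z|\bigr),\qquad\Phi_\varsigma(\theta,x)=H(x\cdot\ell-\varsigma\Lambda).
\]
Apply Lemma \ref{mono} to $\Phi_{1}$ and $\Phi_{-1}$. This partitions $\{(y,z,p):z\ne0\}$ into finitely many definable pieces. On each piece $\varsigma$ is constant, and a function of the form
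\begin{equation}\label{bern}
\tilde f(y,z,p)=a(y)|z|+\omega\,b(y)|z|^{1-\rho},\qquad\omega=|p|^\gamma,\quad\rho=\textstyle\sum_l\gamma_l,
\end{equation}
satisfies $f_-\le\tilde f\le f_+$. Here $a$ and $b$ are definable functions of $y$ alone. Put $\tilde f(y,0,p)=f(y,0,p)$.

Cut $(0,\infty)$ at finitely many points, so that $\theta$ and all the functions $a,b$ are continuous on each remaining open interval. On such an interval, the solutions of sign $\varsigma$ of $z'=-\tilde f$, with $\tilde f$ given by a single formula \eqref{bern}, are
\begin{equation}\label{arcs}
|z|^\rho=e^{-\varsigma\rho A}(\kappa-\varsigma\rho\omega B)\quad\text{if }\rho\ne0,\qquad |z|=\kappa e^{-\varsigma(A+\omega B)}\quad\text{if }\rho=0 .
\end{equation}
Here $\kappa$ is a constant, $A'=a$ and $B'=be^{\varsigma\rho A}$. The functions $A$ and $B$ involve no parameters, so they are definable by Speissegger's theorem. Thus \eqref{arcs} is definable jointly in $(y,\kappa,\omega)$.

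\emph{Step 2: a decomposition.} Apply $C^1$ cell decomposition in the variables $(p,y,z)$, and refine its projection to $(p,y)$. This gives a number $n_0$, independent of $p$, with the following property. For each $p$, the half-line consists of finitely many points and at most $n_0$ open intervals $I$, each contained in an interval of Step 1. Over each $I$ there are at most $n_0$ functions $\zeta_1<\zeta_2<\cdots$ of class $C^1$, one of which is $0$, such that:
\begin{itemize}
\item each open band cut out of $I\times\R$ by their graphs lies in a single piece;
\item each function $\zeta_j'+f_\pm(y,\zeta_j)$ has constant sign, possibly $0$, on $I$.
\end{itemize}
The $\zeta_j$ are taken from finitely many definable functions of $(p,y)$.

Suppose that $\zeta_j$ is not admissible on $I$. Then either $\zeta_j'>-f_-(y,\zeta_j)$ throughout $I$, or $\zeta_j'<-f_+(y,\zeta_j)$ throughout $I$. Let $z$ be admissible. The functions $f_\pm$ are continuous on $I\times\R$. Hence $z-\zeta_j$ is strictly decreasing near each of its zeros in the first case, and strictly increasing in the second. So $z$ meets $\zeta_j$ at most once in $I$.

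\emph{Step 3: admissible functions of bounded complexity.} Fix $p$ and $I$, and prescribe a value at the left end of $I$. The function $\tilde f$ is measurable, and $|\tilde f|\le h(y)(1+|z|)$ with $h$ integrable on bounded intervals. By Filippov's existence theorem \cite[\S7]{F}, there is a locally absolutely continuous $z$ on $\bar I$, with the prescribed value, such that $-z'(y)$ lies between the essential lower and upper limits of $\tilde f(y,\cdot,p)$ at $z(y)$ for almost all $y$. This $z$ is admissible. Inside a band, where $\tilde f$ is continuous, it is a classical solution, and so it is an arc of the form \eqref{arcs}.

If $z$ meets an admissible $\zeta_j$ in $I$, let $y_*$ be the infimum of all such meeting times. After $y_*$, replace $z$ by an admissible $\zeta_j$ whose meeting times have infimum $y_*$. The new function is continuous on $\bar I$, because an admissible $\zeta_j$ extends continuously to the finite ends of $I$ by the linear growth of $f_\pm$. Before $y_*$, or on all of $I$ if there is no such meeting, $z$ meets the graphs at most $n_0$ times by Step 2. In both cases we have an admissible function on $\bar I$ made of at most $n_0+2$ arcs. Each arc is of the form \eqref{arcs} or is part of some $\zeta_j$.

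Start from $z(0)=0$ and go through the intervals in order. We get an admissible function on $[0,\infty)$ made of at most $n_0(n_0+2)$ arcs, drawn from finitely many definable families. All continuous concatenations of at most that many such arcs which vanish at $0$ form one definable family $(z_q)_q$.

\emph{Step 4: the set $D$.} Let $D$ be the set of $p$ for which some $z_q$ is bounded above and satisfies $z_q'+f_+(y,z_q)\ge0$ for a dense set of $y$. This is a first order condition, so $D$ is definable.

A dense definable subset of the half-line is cofinite, and a continuous definable function is locally absolutely continuous. So if $p\in D$, Lemma \ref{basic}(i) gives $Z(0,\sigma_\delta p)\ge z_q(0)=0$.

Conversely, suppose that $Z(0,\sigma_{-\delta}p)\ge0$, and take $z_q$ admissible for $p$. Since $z_q'\le-f_-(y,z_q)$, Gronwall's inequality and \eqref{slope} give $z_q\le Z(\cdot,\sigma_{-\delta}p)$. So $z_q$ is bounded above, and $p\in D$.
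\end{proof}

We now remove the nondegenerate intervals. Call two systems, with solutions $Z$ and $\tilde Z$, \emph{$\delta$-close} if
\[
\tilde Z(0,p)\le Z(0,\sigma_\delta p)\quad\text{and}\quad Z(0,p)\le\tilde Z(0,\sigma_\delta p)\qquad\text{for all }p.
\]
Along a chain of systems these errors add. By Lemma \ref{basic}(iii), two systems are $\delta$-close if their plans can be matched bijectively, player by player, so that every $\mu_l(0,r)$ changes by a factor in $[e^{-\delta},e^\delta]$.

\begin{lem}\label{nondeg}
For every $\delta>0$, the system \eqref{statesys} is $4\delta$-close to a definable system.
\end{lem}
\begin{proof}
We make four changes on the intervals of type (b). Each has error $\delta$.

\emph{Rounding $\ell$.} In $\ell$, but not in $\Lambda$, round every nonzero $\beta_{jl}(y)$ to an integer power of $e^\delta$. The functions $Q_r$ are unchanged. Now $\ell$ takes finitely many values on each interval of type (b). After a change on a null set, each value is taken there on a set of positive measure.

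\emph{Cutting the tail.} This step is needed only if the unbounded interval $[y_1,\infty)$ is of type (b). Choose $y_2$ so that every value of $\ell$ on $[y_1,\infty)$ is taken on a subset of $[y_1,y_2]$ of positive measure. Let $B(p)$ be the maximum of $|H(p\cdot\ell)|$ over these values. For $y_3>y_2$, form a new system by setting $\ell=0$ and $\Lambda=1$ after $y_3$. Comparison with constants gives $|Z(y_3,p)|\le B(p)/m$, while $\tilde Z(y_3,p)=0$. Both functions solve the same equation on $[0,y_3]$, so by \eqref{slope}
\begin{equation}\label{tail}
|Z(0,p)-\tilde Z(0,p)|\le e^{-m(y_3-y_1)}B(p)/m .
\end{equation}

We compare this with the gain from $\sigma_\delta$. Put $z=Z(\cdot,p)$ and
\[
\Delta=Z(\cdot,\sigma_\delta p)-z\ge0,\qquad h(y)=f(y,z(y),\sigma_\delta p)-f(y,z(y),p)\ge0 .
\]
Then $\Delta'\le\Up\Delta-h$. Hence, with $C_1=\exp\int_0^{y_2}\Up$,
\[
\Delta(y)+\int_0^yh\le C_1\Delta(0),\qquad y\le y_2 .
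\]
Let $\delta'=1-e^{-\delta}$. Since $\sigma_\delta p\ge e^{\pm\delta}p$, monotonicity and homogeneity give
\[
\Delta\ge\delta'|z|,\qquad h\ge\delta'|H(p\cdot\ell)|-2\Up|z| .
\]
Integrate the last inequality over $[y_1,y_2]$ and use the two preceding ones. We get $B(p)\le C_2\Delta(0)$, where $C_2$ depends on neither $p$ nor $y_3$. That is,
\[
Z(0,\sigma_\delta p)\ge Z(0,p)+B(p)/C_2 .
\]
The same proof applies to $\tilde Z$. By \eqref{tail}, the two systems are $\delta$-close for large $y_3$.

\emph{Rounding $\Lambda$.} The intervals which remain to be treated are bounded. On them, replace $\Lambda$ by a function $\tilde\Lambda$ which takes finitely many of its values and satisfies $\int\max_u|\Lambda-\tilde\Lambda|\le\delta$. Every $Q_r(y)$ changes by a factor in $[e^{-\delta},e^\delta]$.

\emph{Rearranging.} Cut these intervals into finitely many short ones, each with $\int\Up\le\delta$. On each short interval the system takes finitely many values. So a measure-preserving bijection of the interval, defined up to null sets, turns the system into a step function. Transport the plans by the same bijection. This does not change $Q_r$ at the ends of the short intervals or outside them. Inside each of them $Q_r$ varies by a factor of at most $e^\delta$. So every $\mu_l(0,r)$ changes by a factor in $[e^{-\delta},e^\delta]$. The resulting system is definable.
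\end{proof}

\begin{thm}\label{key}
Assume \textup{(A1)--(A3)}, and let $Z_i$ be the bounded solution for the system of state $i$. For every $\delta>0$ there is a definable set $D_i$ such that
\[
\{p:Z_i(0,\sigma_{-\delta}p)\ge0\}\subset D_i\subset\{p:Z_i(0,p)\ge0\}.
\]
\end{thm}
\begin{proof}
Apply Lemmas \ref{nondeg} and \ref{tame} with $\delta/10$. They give a definable $D$ between $\{Z_i(0,\sigma_{-\delta/2}p)\ge0\}$ and $\{Z_i(0,\sigma_{\delta/2}p)\ge0\}$. Take $D_i=\sigma_{\delta/2}D$.
\end{proof}

\section{Infinite Horizon Discounted Case}
Fix a player $k$, and take $H=H_k$ and $\hat c=\hat c^k$. For $\eps\ge0$ and $v\in[0,1]^S$ let
\begin{gather*}
p_i(\eps,v)=\bigl((v(j)-v(i))_{j\in S},\ \eps,\ -\eps v(i)\bigr),\\
\Psi_\eps v(i,y)=v(i)+Z_i\bigl(y,p_i(\eps,v)\bigr).
\end{gather*}
Let $\E^r_{i,y}$ refer to a sojourn in $i$ which has reached the age $y$. Let $\tau$ be the age at which it ends and $\xi$ the next state. By Lemma \ref{basic}(iii),
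\begin{equation}\label{shapley}
\Psi_\eps v(i,y)=\sup_{r^{-k}}\inf_{r^k}\E^r_{i,y}\Bigl[v(\xi)+\eps\int_y^\tau\bigl(\hat c-v(i)\chi\bigr)ds\Bigr].
\end{equation}
Thus $v=\Psi_\eps v(\cdot,0)$ is the $\eps$-discounted optimality equation of the jump-to-jump game, with the discount linearised over each sojourn and charged only up to the age $L$.

\begin{lem}\label{fixed}
For each $\eps>0$ there is $v_\eps\in[0,1]^S$ with $v_\eps=\Psi_\eps v_\eps(\cdot,0)$. Every $w\in[0,1]^S$ with $w\le\Psi_\eps w(\cdot,0)$ satisfies $w\le v_\eps$.
\end{lem}
\begin{proof}
The continuous function $v\mapsto Z_i(0,p_i(\eps,v))$ is nonnegative when $v(i)=0$ and nonpositive when $v(i)=1$, because $p_i(\eps,v)\cdot\ell$ is. The Poincar\'e--Miranda theorem gives a common zero $v_\eps$.

Suppose that $w-v_\eps$ has a positive maximum at $i$. Then $p_i(\eps,w)\le p_i(\eps,v_\eps)$, with strict inequality in the last coordinate. The last coordinate of $\mu(0,r)$ is $\int_0^LQ_r$, which is bounded away from zero. Hence $Z_i(0,p_i(\eps,w))<0$, contrary to the assumption on $w$.
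\end{proof}

\begin{thm}\label{curves}
Assume \textup{(A1)--(A3)}. The limit $\hat g=\lim_{\eps\downarrow0}v_\eps$ exists. For every $\eta>0$ there are definable maps $\eps\mapsto\underline w_\eps$ and $\eps\mapsto\overline w_\eps$ from $(0,1]$ to $[0,1]^S$ such that, for all $\eps$,
\[
\underline w_\eps\le\Psi_\eps\underline w_\eps(\cdot,0),\qquad\overline w_\eps\ge\Psi_\eps\overline w_\eps(\cdot,0),\qquad\|\underline w_\eps-v_\eps\|\le\eta,\qquad\|\overline w_\eps-v_\eps\|\le\eta .
\]
\end{thm}
\begin{proof}
Fix $\delta>0$ and take the sets $D_i$ of Theorem \ref{key}. The sets
\[
\mathcal W_\eps=\{w\in[0,1]^S:p_i(\eps,w)\in D_i\text{ for all }i\}
\]
form a definable family. Every $w\in\mathcal W_\eps$ satisfies $w\le\Psi_\eps w(\cdot,0)$, and hence $w\le v_\eps$.

We show that $\mathcal W_\eps$ contains a point near $v=v_\eps$. Let
\[
\phi(x)=\int_0^x\exp\bigl(-2\delta\,\#\{j:v(j)>t\}\bigr)dt,\qquad w(i)=\phi(v(i)).
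\]
The function $\phi$ is increasing and convex, and $0\le v-w\le2\delta|S|$. Let $s_i\le1$ be its right slope at $v(i)$. Its left slope there is at most $e^{-2\delta}s_i$. Consequently
\begin{align*}
w(j)-w(i)&\ge s_i\,(v(j)-v(i))&&\text{if }v(j)\ge v(i),\\
w(j)-w(i)&\ge e^{-2\delta}s_i\,(v(j)-v(i))&&\text{if }v(j)<v(i),
\end{align*}
and $w(i)\le e^{-2\delta}s_iv(i)$. Together with $s_i\le 1$, these inequalities give
\[
\sigma_{-\delta}\,p_i(\eps,w)\ge e^{-\delta}s_i\,p_i(\eps,v).
\]
By monotonicity and homogeneity, $Z_i(0,\sigma_{-\delta}p_i(\eps,w))\ge0$. So $w\in\mathcal W_\eps$.

By definable choice, select $\underline w_\eps\in\mathcal W_\eps$ whose sum of coordinates is within $\delta$ of the supremum over $\mathcal W_\eps$. Then
\[
0\le v_\eps-\underline w_\eps\le(2|S|^2+1)\delta,
\]
which is at most $\eta$ for small $\delta$. A bounded definable function has a limit at $0$. As $\delta$ is arbitrary, so does $v_\eps$.

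Lemma \ref{fixed} and the argument above apply equally to $H_k^*$ and the cost $\chi-\hat c$. The operator for these data is $v\mapsto1-\Psi_\eps(1-v)$, with fixed point $1-v_\eps$. Subtracting its subsolutions from $1$ gives $\overline w_\eps$.
\end{proof}

\section{Infinite Horizon Average Cost}
Fix $\eta\in(0,1)$, and take $L$ and $\hat c^k$ from Lemma \ref{reduce}. Let $\hat g^k$, $\underline w^k_\eps$, $\overline w^k_\eps$ and $\Psi^k_\eps$ be the objects of Section 4 for player $k$ and this $\eta$. We write
\[
A\lesssim B\qquad\text{if}\qquad A\le B+C_0\eta T+C_1\quad\text{for all }T\ge0 .
\]
Here $C_0$ depends only on the rates. The constant $C_1$ may depend on $\eta$ and on the objects just fixed, but not on strategies or stopping times.

The next lemma is the Mertens--Neyman construction \cite{MN}, adapted to stages of random length. We also cap its counter. This makes the estimate valid from an arbitrary stopping time onwards, with the same constants.

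\begin{lem}\label{counterlem}
Let $\eps\mapsto w_\eps\in[0,1]^S$ be definable on $(0,1]$, with limit $w_0$ at $0$. Let $c$ be a cost with $0\le c\le\chi$. There is a Borel rule which computes $\eps_n\in(0,\eta/L]$ from the history up to $T_n$, such that $\|w_{\eps_n}-w_0\|\le\eta$ and the following holds. Suppose that a strategy profile satisfies
\begin{equation}\label{onestep}
\E\Bigl[w_{\eps_n}(\xi_{n+1})+\eps_n\int_{T_n}^{T_{n+1}}\bigl(c-w_{\eps_n}(\xi_n)\chi\bigr)dt\Bigm|\F_n\Bigr]\le w_{\eps_n}(\xi_n)
\end{equation}
for all $n$. Then every $(\F_n)$-stopping time $a\le\infty$ satisfies
\begin{equation}\label{guarantee}
\E\int_{T_a\wedge T}^Tc\,dt\lesssim\E\bigl[(T-T_a)^+w_0(\xi_a)\bigr].
\end{equation}
\end{lem}
\begin{proof}
Put $B=L+1$ and $\beta=\eta/(8B^2)$. On some interval $(0,\eps_0]$ the curve $w$ is $C^1$ with monotone coordinates, so $\|w'\|$ is integrable there. The function
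\[
\eps\mapsto\frac1\beta\int_\eps^{\eps_0}\bigl(1+\|w'_x\|\bigr)\frac{dx}x
\]
is a decreasing bijection onto $[0,\infty)$. Let $\mathsf e$ be its inverse and let $\psi(s)=\int_s^\infty\mathsf e$. Then
\[
|\mathsf e'|\le\beta\mathsf e,\qquad\Bigl\|\frac d{ds}w_{\mathsf e(s)}\Bigr\|\le\beta\mathsf e(s),\qquad\psi(0)=\frac1\beta\int_0^{\eps_0}\bigl(1+\|w'_x\|\bigr)dx .
\]
Take $\eps_0\le\eta/L$ so small that $(1+2B/\eta)\psi(0)\le\eta$. Then $\|w_\eps-w_0\|\le\eta$ for $\eps\le\eps_0$. For $|s'-s|\le B$ we have $\mathsf e(s')\le2\mathsf e(s)$, and hence
\begin{equation}\label{taylor}
\|w_{\mathsf e(s')}-w_{\mathsf e(s)}\|+|\psi(s')-\psi(s)+\mathsf e(s)(s'-s)|\le\tfrac\eta2\,\mathsf e(s).
\end{equation}

The rule is as follows. Start with $s_0=0$. Given $s_n$, put $\eps_n=\mathsf e(s_n)$ and
\[
\Delta_n=\eta+\int_{T_n}^{T_{n+1}}\bigl(w_{\eps_n}(\xi_n)\chi-c\bigr)dt\ \in[-B,B].
\]
Let $s_{n+1}$ be the point of $[0,\eta(n+1)]$ nearest to $s_n+\Delta_n$. Then $|s_{n+1}-s_n|\le B$, and
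\begin{equation}\label{cap}
\eps_n(s_{n+1}-s_n)\ge\eps_n\Delta_n-2B\,\mathsf e(\eta(n+1)).
\end{equation}
Indeed $s_{n+1}-s_n\ge\Delta_n$ unless $s_{n+1}=\eta(n+1)$. In that case $s_{n+1}\ge s_n$ and $\eps_n\le2\mathsf e(\eta(n+1))$.

Define
\[
W_n=w_{\eps_n}(\xi_n)+\psi(s_n)+\frac{2B}\eta\psi(\eta n).
\]
We have $0\le W_n\le2$ and $w_{\eps_n}(\xi_n)\le W_n\le w_0(\xi_n)+2\eta$. From $n$ to $n+1$ the last term of $W_n$ decreases by at least $2B\mathsf e(\eta(n+1))$. So \eqref{taylor} and \eqref{cap} give
\[
W_{n+1}-W_n\le w_{\eps_n}(\xi_{n+1})-w_{\eps_n}(\xi_n)-\eps_n\Delta_n+\tfrac\eta2\eps_n .
\]
By \eqref{onestep}, $\E[W_{n+1}-W_n\mid\F_n]\le-\eta\eps_n/2$. Thus $W$ is a supermartingale and $\E\sum\eps_n\le4/\eta$. In particular the number $R$ of indices with $s_n=0$ has $\E R\le4/(\eta\eps_0)$. Since $2-W$ is a submartingale with values in $[0,2]$, the sum $V=\sum(W_{n+1}-W_n)^2$ has $\E V\le4$.

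Let $d_n=\min\{T_{n+1}-T_n,L\}$. The definition of $s_{n+1}$ gives
\[
\int_{T_n}^{T_{n+1}}c\,dt\le\eta+W_nd_n+s_n-s_{n+1}+B\mathbf 1_{\{s_{n+1}=0\}} .
\]
On the event $\{T_a<T\}$, sum this over $a\le n<n(T)$. Use $s_a\le\eta\,n(T)$, and replace $W_n$ by $W_{n+1}$ using the Cauchy--Schwarz inequality. Since $n(t)=n+1$ on $(T_n,T_{n+1}]$, we obtain
\[
\int_{T_a}^Tc\,dt\le\int_{T_a}^TW_{n(t)}\,dt+2\eta\,n(T)+L\sqrt{n(T)V}+2L+BR .
\]
Each $n(t)$ is a stopping time, and it exceeds $a$ on $\{T_a<t\}\in\F_a$. By optional sampling, $\E[W_{n(t)};T_a<t]\le\E[W_a;T_a<t]$. Finally $\E\,n(T)\le K(T+1)$ and $\E\sqrt{n(T)V}\le2\sqrt{K(T+1)}$. This proves \eqref{guarantee}.
\end{proof}

\begin{lem}\label{punish}
For each $k$, the other players have strategies such that, for every initial state $i$ and every strategy of player $k$,
\[
T\hat g^k(i)\lesssim\E_i\int_0^T\hat c^k\,dt .
\]
\end{lem}
\begin{proof}
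The other players compute $\eps_n$ by Lemma \ref{counterlem}, for the curve $1-\underline w^k_\eps$ and the cost $\chi-\hat c^k$. In the sojourn starting at $T_n$ they form the polynomials $\varphi_y$ of Lemma \ref{basic}, for $H_k$, $\hat c^k$ and $p=p_{\xi_n}(\eps_n,\underline w^k_{\eps_n})$. At age $y$ they play a maximiser in $H_k(\varphi_y)$.

Whatever player $k$ does, the integrand in \eqref{verify} is nonnegative. So the expectation in \eqref{shapley}, with $v=\underline w^k_{\eps_n}$ and $y=0$, is at least $\Psi^k_{\eps_n}v(\xi_n,0)\ge v(\xi_n)$. This is \eqref{onestep} for $1-\underline w^k_\eps$ and $\chi-\hat c^k$. Now use \eqref{guarantee} with $a=0$, together with \eqref{approxcost}.
\end{proof}

\begin{thm}\label{value}
Assume \textup{(A1)--(A3)}, and let $N=2$ and $c^2=1-c^1$. There is $g\in[0,1]^S$ with the following property. For every $\eta>0$ there are strategies $\pi^1_*,\pi^2_*$ and a number $T^*$ such that
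\[
J^1_T(i,\pi^1_*,\pi^2)\le g(i)+\eta,\qquad J^1_T(i,\pi^1,\pi^2_*)\ge g(i)-\eta
\]
for all $T\ge T^*$, all $i$ and all strategies $\pi^1,\pi^2$. The same inequalities hold for $I^1_\alpha$, for all $\alpha$ below a threshold which does not depend on $i,\pi^1,\pi^2$. In particular the upper and lower values of $J^1_T$ and of $I^1_\alpha$ converge to $g$ as $T\to\infty$ and $\alpha\downarrow0$.
\end{thm}
\begin{proof}
Player 2 uses the strategy of Lemma \ref{punish} for $k=1$. Player 1 computes $\eps_n$ by Lemma \ref{counterlem}, for $\overline w^1_\eps$ and $\hat c^1$, and forms $\varphi_y$ for $p=p_{\xi_n}(\eps_n,\overline w^1_{\eps_n})$. By the minimax theorem he has a mixed action $\nu_1$ with $\varphi_y(\nu_1,\cdot)\le H_1(\varphi_y)$, and he plays it at age $y$. By \eqref{verify} and Theorem \ref{curves}, inequality \eqref{onestep} holds against every strategy of player 2. So $\E_i\int_0^T\hat c^1dt\lesssim T\hat g^1(i)$.

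By \eqref{approxcost}, both players therefore guarantee $\hat g^1$ in the original game for all large $T$, up to an error $C\eta$, where $C$ depends only on the rates. Play the strategies obtained for two values $\eta$ and $\eta'$ against each other. This shows that the corresponding vectors $\hat g^1$ differ by at most $C(\eta+\eta')$. So they converge to some $g$ as $\eta\downarrow0$, and the first assertion follows after renaming $\eta$. The assertion on $I^1_\alpha$ follows from \eqref{abel}.
\end{proof}

\begin{thm}\label{nash}
Assume \textup{(A1)--(A3)}, with any finite number of players. For every $\eta>0$ there are a strategy profile $\pi$ and numbers $T^*,\alpha^*>0$ such that
\[
J^k_T(i,\pi)\le J^k_T(i,\tilde\pi^k,\pi^{-k})+\eta,\qquad I^k_\alpha(i,\pi)\le I^k_\alpha(i,\tilde\pi^k,\pi^{-k})+\eta
\]
for all $T\ge T^*$, all $\alpha\le\alpha^*$, all states $i$, all players $k$ and all strategies $\tilde\pi^k$.
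\end{thm}
\begin{proof}
\emph{The prescribed play.} For each $k$, all players compute $\eps^k_n$ by Lemma \ref{counterlem}, for $\overline w^k_\eps$ and $\hat c^k$. In the sojourn starting at $T_n$, let $\varphi^k_y$ be the polynomials of Lemma \ref{basic} for $H_k$, $\hat c^k$ and $p_{\xi_n}(\eps^k_n,\overline w^k_{\eps^k_n})$. At age $y$ the players use a mixed Nash equilibrium $r_y$ of the static game with costs $\varphi^1_y,\dots,\varphi^N_y$. Then
\[
\varphi^k_y(r_y)=\min_{u_k}\varphi^k_y(u_k,r^{-k}_y)\le H_k(\varphi^k_y).
\]
By \eqref{verify}, from every age $y$ the expectation in \eqref{shapley} under $r$ is at most $\Psi^k_\eps\overline w^k_\eps(\xi_n,y)$, where $\eps=\eps^k_n$. Taking $y=0$ gives \eqref{onestep} for every player.

Put $G^k=\Psi^k_0\hat g^k$. We have $\|\overline w^k_\eps-\hat g^k\|\le2\eta$ and $\eps L\le\eta$. So replacing $(\eps,\overline w^k_\eps)$ by $(0,\hat g^k)$ changes the bracket in \eqref{shapley} by at most $3\eta$. Hence, for $i=\xi_n$ and all $y$,
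\begin{equation}\label{onpath}
\E^r_{i,y}\,\hat g^k(\xi)\le G^k(i,y)+6\eta .
\end{equation}
Also $0\le G^k\le1$, and so $|\partial_yG^k(i,y)|\le\Up_i(y)$ by \eqref{ode}.

\emph{Punishment.} All players use a grid with $\int_{y_q}^{y_{q+1}}\max_i\Up_i\le\eta$. At every grid age, and so at every jump, they check whether someone has left the prescribed play on a set of times of positive measure. The first time this is seen, let $k$ be the offender of least index. Until the end of the sojourn in which the offence began, the others play maximisers in $H_k(\varphi_y)$ for $p=p_i(0,\hat g^k)$. By \eqref{verify}, if they start doing so at age $y'$, the expected value of $\hat g^k$ at the next state is at least $G^k(i,y')$. From the end of that sojourn they use the strategies of Lemma \ref{punish}, started afresh. This defines $\pi$.

\emph{A deviation.} Fix $k$ and $\tilde\pi^k$. Consider a sojourn before which no departure from the prescribed play has occurred. At its start, both the prescribed plan and the plan under $(\tilde\pi^k,\pi^{-k})$ are determined. Let $y^*\le\infty$ be the infimum of the $y$ such that they differ on a subset of $[0,y]$ of positive measure. Let $\vartheta\le\infty$ be the first time at which a sojourn outlasts its age $y^*$, and let $T_a$ be the first jump time after $\vartheta$.

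Both $\vartheta$ and $a$ are functions of $(T_n,\xi_n)_n$, and $a$ is an $(\F_n)$-stopping time. They are therefore defined under the law $\PP$ of $\pi$ as well as under the law $\tilde\PP$ of $(\tilde\pi^k,\pi^{-k})$. The play up to $\vartheta$ has the same law under both. So the number
\[
\Gamma_T=\E\Bigl[\int_0^{\vartheta\wedge T}\hat c^k\,dt+(T-\vartheta)^+G^k(X_\vartheta,Y_\vartheta)\Bigr]
\]
is the same under both.

Under $\PP$, the cost $\hat c^k$ incurred between $\vartheta$ and $T_a$ is at most $L$. By \eqref{guarantee} and then \eqref{onpath},
\[
\E\int_0^T\hat c^k\,dt\lesssim\E\Bigl[\int_0^{\vartheta\wedge T}\hat c^k\,dt+(T-\vartheta)^+\hat g^k(\xi_a)\Bigr]\lesssim\Gamma_T .
\]

Under $\tilde\PP$, condition on the play up to $\vartheta<\infty$, with $(X_\vartheta,Y_\vartheta)=(i,y)$. Let $y'$ be the first grid age greater than $y$. With probability at least $1-\eta$ the sojourn reaches $y'$, and the punishment starts there. Moreover $G^k(i,y')\ge G^k(i,y)-\eta$. So the conditional expectation of $\hat g^k(\xi_a)$ is at least $G^k(i,y)-2\eta$. In all cases Lemma \ref{punish} applies from $T_a$ on. The interval from $\vartheta$ to $T_a$ lies in a single sojourn, so \eqref{approxcost} gives
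\[
\tilde\E\bigl[(T-\vartheta)^+-(T-T_a)^+\bigr]\le L+\eta(T+1).
\]
Therefore
\[
\Gamma_T\lesssim\tilde\E\Bigl[\int_0^{\vartheta\wedge T}\hat c^k\,dt+(T-T_a)^+\hat g^k(\xi_a)\Bigr]\lesssim\tilde\E\int_0^T\hat c^k\,dt .
\]
Combine the two estimates and use \eqref{approxcost} to return to $c^k$. Dividing by $T$ and renaming $\eta$ gives the claim for $J^k_T$. The claim for $I^k_\alpha$ follows from \eqref{abel}.
\end{proof}

The following example shows that (A3) cannot be replaced by boundedness and smoothness of the rates.

\begin{ex}\label{counter}
Let $S=\{0,1,0^*,1^*\}$ and $U_1=U_2=\{0,1\}$. The game is zero-sum. Player 1 pays at rate $1$ in the states $1$ and $1^*$, and pays nothing in $0$ and $0^*$. The starred states only renew themselves, at rate $1$. The other nonzero rates are
\begin{align*}
\lambda_{11}&=1-u_1,&\lambda_{11^*}&=u_1q_1(y),&\lambda_{10}&=u_1(1-q_1(y)),\\
\lambda_{00}&=1-u_2,&\lambda_{00^*}&=u_2q_0(y),&\lambda_{01}&=u_2(1-q_0(y)),
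\end{align*}
where
\[
q_0(y)=e^{-y},\qquad q_1(y)=b(y)e^{-y},\qquad b(y)=\tfrac13\bigl(2+\sin\log(1+y)\bigr).
\]
The rates are bounded and real analytic, and the total rate is always $1$. So (A1) and (A2) hold. Renewals can be avoided, if one wishes, by making two copies of each state.

The holding times are not controlled, and only one player acts in each state. By the usual contraction argument $I^1_\alpha$ has a value, and its components $v_0,v_1$ satisfy
\begin{align*}
v_1&=\frac\alpha{1+\alpha}+\int_0^\infty e^{-(1+\alpha)y}\min\{v_1,\ v_0+q_1(y)(1-v_0)\}\,dy,\\
v_0&=\int_0^\infty e^{-(1+\alpha)y}\max\{v_0,\ (1-q_0(y))v_1\}\,dy .
\end{align*}
In particular $v_1>0$ and $v_0<1$. In the variables $x_1=(v_1-v_0)/(1-v_0)$ and $x_0=(v_1-v_0)/v_1$ the equations decouple:
\[
\frac{\alpha(1-x_i)}{1+\alpha}=\int_0^\infty e^{-(1+\alpha)y}\bigl(x_i-q_i(y)\bigr)^+dy,\qquad i=0,1 .
\]
Hence $0<x_i<1$, and $x_i\to0$ as $\alpha\downarrow0$. Put $y_1=\log(1/x_1)$ and substitute $y=y_1+s$. Since $\frac13\le b\le1$ and $b'\to0$ at infinity, the right side for $i=1$ equals
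\[
x_1^{2+\alpha}\int_{-\log3}^\infty e^{-(1+\alpha)s}\bigl(1-e^{-s}b(y_1+s)\bigr)^+ds=\frac{x_1^{2+\alpha}}{2b(y_1)}\,(1+o(1)).
\]
The same holds for $i=0$ with $b=1$. It follows that $x_i^\alpha\to1$, that $x_0^2=2\alpha(1+o(1))$, and that $x_1^2=2\alpha b_\alpha(1+o(1))$, where $b_\alpha=b(\frac12\log\frac1\alpha)$. Now $v_1/(1-v_0)=x_1/x_0$ and $v_1-v_0\to0$. Thus
\[
v_1=\frac{\sqrt{b_\alpha}}{1+\sqrt{b_\alpha}}+o(1).
\]
The lower limit of $v_1$ as $\alpha\downarrow0$ is $1/(1+\sqrt3)$, and its upper limit is $1/2$.
\end{ex}

\begin{rem}
With $b(y)=(1+y)/(2+y)$ the same game is tame, and Theorem \ref{value} applies. The errors $o(1)$ above are then $O(\log^{-2}(1/\alpha))$, because $b'(y)=O(y^{-2})$. We get
\[
v_1=\frac12-\frac{1+o(1)}{4\log(1/\alpha)} .
\]
So the Puiseux expansion of \cite{BK} does not extend to tame age-dependent rates, although the existence of the limit does.
\end{rem}

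\section{Conclusions}
Under (A1)--(A3), finite-state games with age-dependent rates need no recurrence condition. Zero-sum games have a uniform value, and games with any finite number of players have uniform approximate equilibria. Rates which oscillate are harmless if they are nondegenerate, and rates which degenerate are harmless if they are tame. A single rate which does both can destroy the vanishing discount limit.

Some questions remain. In Theorem \ref{nash} one profile is an approximate equilibrium for all long horizons, but we have not shown that its costs converge as the horizon grows. For constant rates this stronger conclusion is known \cite{N17}. Our proof of Lemma \ref{mono} uses compactness and gives no bound on $T^*$. Finally, we have used in an essential way that every jump resets the age, since this makes \eqref{ode} a scalar equation. Models in which the age survives some jumps lead to systems of equations, to which the construction in Lemma \ref{tame} does not apply.

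\end{document}
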